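# Recovering Joint Distributions from Unpaired Interventional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study experiments in which covariates and response are never measured on the same unit. The interventions are unobserved shifts, and the additive noise terms may be arbitrarily confounded. Earlier work in this setting recovers the mean effect of the covariates. We show that nonlinear mechanisms allow one to recover the joint distribution itself. If the response surface is curved, as it is for an open dense set of smooth mechanisms, then three covariate measurements and one response measurement per experiment determine the distribution that paired measurements would have had. They also determine the interventional and counterfactual distributions of the response. For causal additive models we find an exact criterion: the joint distribution of the response and its ancestors is identified if and only if every ancestor has a nonlinear edge into the response or into another ancestor. With independent, identically distributed shifts, this remains true when only one variable is measured on each unit, and the whole graph and all mechanisms are then identified as well.

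## Contributions from others

The setting is that of Hoffmann (2021), who credits Jonas Peters and Niklas Pfister with the idea of data sets linked only through their shifts. Proposition 7 adapts the three-measurement argument of Hu and Schennach (2008). The last step showing affinity in Proposition 8 is an argument of the kind due to Choquet and Deny (1960). The variance comparison in Theorem 13 follows Peters and Bühlmann (2014) and Gao et al. (2020). Reading a family of response distributions as tomographic data goes back to random coefficient regression (Beran et al., 1996).

## 1 Introduction

Many measurements destroy the unit they are taken on. One can then measure the covariates $X$ on some units of an experiment and the response $Y$ on others. Hoffmann (2021) asked how much causal information survives when, in addition, the interventions are unknown and there are hidden confounders.

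The answers so far concern means. Schur et al. (2026) estimate a linear effect consistently from many experiments with few repetitions. The nonparametric moment restriction of van der Laan et al. (2025) involves only the two marginal distributions, and determines the mean effect under a completeness condition. But the mean effect does not tell us how variable $Y$ is under an intervention, how strong the confounding is, or how to predict $Y$ from $X$ for an individual unit. These depend on the joint distribution, which is never sampled.

In general, marginal distributions only bound a joint distribution (Ridder and Moffitt, 2007). Sturma et al. (2023) identify it when both blocks of variables are linear mixtures of independent non-Gaussian sources. Wu and Mao (2025) identify a joint distribution from several experiments by assuming that a conditional distribution is the same in all of them. Hidden confounding destroys this invariance.

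We show that the pairing can be recovered, in distribution, from the nonlinearity of the mechanisms. Under a shift $w$, the response has the form $G(w+U)+\varepsilon$, where the noise terms $U$ and $\varepsilon$ are dependent. Its distribution function gives the probability that $(U,\varepsilon)$ lies below a translate of the graph of $-G$. If $G$ is linear, these regions are parallel half-spaces and reveal one projection of the noise. If $G$ is curved, we prove that they reveal the whole noise distribution.

Theorem 10 uses this to describe exactly which models share an unpaired distribution. Corollary 11 turns the description into a graphical criterion. Theorem 13 recovers an entire confounded causal model from data with one variable per unit.

The analytic step, Proposition 9, is related to determining sets for measures (Bagchi and Sitaram, 1982) and to the spanning question for polynomials of Pinkus and Wajnryb (1995). The form of the response is that of a Berkson error model, which Schennach (2013) identifies using independent errors and an instrument. Here the dependence between the errors is the object to be found.

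## 2 Causal models

### 2.1 Shift models

Call a random vector $N$ *light-tailed* if $E\exp(|N|^\gamma)<\infty$ for some $\gamma>1$. Lipschitz images of such vectors are light-tailed, and their characteristic functions are entire. We write $\sim$ for equality in distribution.

**Definition 1.** A *shift model* $\mathcal C$ over $X\in\mathbb R^d$ and $Y\in\mathbb R^m$ is given by
$$X:=f(X)+U+W,\qquad Y:=g(X)+\varepsilon .$$
Its graph has an edge $i\to j$ if $f_j$ depends on $x_i$, and an edge $i\to Y$ if $g$ depends on $x_i$. We require the graph to be acyclic, and we assume:

- **(A1)** $f$ and $g$ are smooth, and each of their derivatives of order at least one is bounded.
- **(A2)** $(U,\varepsilon)$ is light-tailed with mean zero. The vector $U$ has a density, and its characteristic function has no real zeros.
- **(A3)** The shift $W$ is independent of $(U,\varepsilon)$ and has support $\mathbb R^d$.

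The coordinates of $(U,\varepsilon)$ may depend on each other in any way, which accounts for hidden variables. An additional term $\alpha Y$ in the assignment of $X$ can be absorbed by passing to $f+\alpha g$ and $U+\alpha\varepsilon$. So Definition 1 includes the linear Gaussian "alltargets" model of Hoffmann (2021).

We number the covariates in a causal order of $\mathcal C$. The map $\Phi(x)=x-f(x)$ is a bijection with Jacobian determinant one, and both $\Phi$ and $F=\Phi^{-1}$ satisfy (A1). We call $G=g\circ F$ the *response surface*. Under the shift $w$ the variables are
$$X(w)=F(w+U),\qquad Y(w)=G(w+U)+\varepsilon ,$$
with distributions $P_w$ and $Q_w$. Under $do(X:=x)$ the response is $g(x)+\varepsilon$.

### 2.2 Curved response surfaces

**Definition 2.** A smooth function $h:\mathbb R^r\to\mathbb R$ is *curved* if there is a point $z_0$ with
$$\det\nabla^2h(z_0)\neq0\quad\text{and}\quad\liminf_{|z|\to\infty}|\nabla h(z)-\nabla h(z_0)|>0 .$$
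A map $H:\mathbb R^r\to\mathbb R^m$ is curved if $c\cdot H$ is curved for some $c\in\mathbb R^m$. For $r=0$ every map counts as curved.

A *reduction* of $\mathcal C$ is a pair of linear maps $B:\mathbb R^d\to\mathbb R^r$ and $L:\mathbb R^d\to\mathbb R^m$ such that $B$ is onto and
$$G(z)=G_0(Bz)+Lz\quad\text{with $G_0$ curved.}$$

The map $G_0$ inherits (A1). Linear models have a reduction with $r=0$, and a reduction with $r=d$ exists exactly when $G$ is curved.

**Proposition 3.** *Consider maps $H:\mathbb R^r\to\mathbb R^m$ satisfying (A1).*

1. *The curved maps form an open and dense set for the seminorm $\sup|\nabla H|+\sup|\nabla^2H|$.*
2. *If $H$ is definable in an o-minimal structure and $\det\nabla^2(c\cdot H)\not\equiv0$ for some $c$, then $H$ is curved.*

*Proof.* Openness follows from the definition. For density, let $h=H_1$, $s=\sup\partial_1h$ and $\eta>0$. Choose $z_0$ with $\partial_1h(z_0)>s-\eta$. Add $\eta\, b(z-z_0)$ to $h$, where $b$ is $2z_1+a|z|^2$ times a fixed cutoff equal to one near $0$. For all but finitely many $a\in[0,1]$, the new Hessian at $z_0$ is nonsingular. The new value of $\partial_1h(z_0)$ exceeds $s+\eta$, while $\partial_1h\le s$ outside a compact set.

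For the second claim let $h=c\cdot H$. The limits of $\nabla h$ at infinity lie in a projection of the frontier of the $r$-dimensional definable set $\{(z/(1+|z|),\nabla h(z)):z\in\mathbb R^r\}$. The frontier of a nonempty definable set has smaller dimension than the set (van den Dries, 1998, Chapter 4, Theorem 1.8). So these limits do not cover the open image of a neighbourhood of a point with nonsingular Hessian. ∎

Neural networks with logistic, tanh or softplus activations satisfy (A1) and are definable in the real exponential field, which is o-minimal (Wilkie, 1996). For them, one point with nonsingular Hessian suffices.

### 2.3 Additive models

For the causal additive models of Bühlmann et al. (2014), curvature can be read from the graph.

**Definition 4.** A shift model is *additive* if $f_j(x)=\sum_if_{ji}(x_i)$ and $g(x)=\sum_ig_i(x_i)$, where the derivative of each summand has limits at $\pm\infty$. An edge is *nonlinear* if its summand is not affine.

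**Proposition 5.** *Every additive model has a reduction. If every covariate has a nonlinear outgoing edge, then $G$ is curved. Otherwise there is a reduction with $r<d$.*

*Proof.* Suppose first that every covariate has a nonlinear outgoing edge. Choose $c$, outside finitely many proper subspaces, so that $c\cdot g_i$ is not affine whenever $g_i$ is not. Put $h=c\cdot G$ and $\lambda(x)=\nabla h(\Phi(x))$. Differentiating $c\cdot g=h\circ\Phi$ gives
$$\lambda_i(x)=c\cdot g_i'(x_i)+\sum_{j>i}f_{ji}'(x_i)\lambda_j(x).\tag{1}$$
Thus $\lambda_i$ depends only on $x_i,\dots,x_d$. The Jacobian of $\lambda$ is triangular, and
$$\det\nabla^2h(\Phi(x))=\prod_i\Delta_i(x),\qquad \Delta_i(x)=c\cdot g_i''(x_i)+\sum_{j>i}f_{ji}''(x_i)\lambda_j(x).$$

We make the factors nonzero by downward induction on $i$. Suppose that $\Delta_{i+1},\dots,\Delta_d$ are nonzero on a nonempty open set of values of $(x_{i+1},\dots,x_d)$. Then $(\lambda_j)_{j>i}$ maps this set onto an open set. Choose $x_i$ at which one of the second derivatives in $\Delta_i$ is nonzero. Then $\Delta_i$ is a nonzero affine function of $(\lambda_j)_{j>i}$, so it is nonzero somewhere on that set. By continuity the induction continues. Hence $\nabla^2h$ is nonsingular on a nonempty open set, whose image under $\nabla h$ is open.

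If $|x|\to\infty$ and $\lambda(x)\to\theta$, then along a subsequence some $x_i$ tends to $\pm\infty$. By (1),
$$\theta_i=c\cdot g_i'(\pm\infty)+\sum_{j>i}f_{ji}'(\pm\infty)\theta_j .$$
The limits of $\nabla h$ at infinity therefore lie in finitely many hyperplanes, and $h$ is curved.

Now suppose that all edges out of some covariate $i$ are affine, with slopes $b=(b_j)_{j\ne i}$ and $b_Y$. Substitute $x_i=z_i+\sum_kf_{ik}(x_k)$ into the other assignments. This gives acyclic additive mechanisms on $d-1$ covariates, whose response surface $G_1$ satisfies
$$G(z)=G_1(z_{-i}+bz_i)+b_Yz_i .$$
Induction on $d$ yields a reduction with $r<d$. ∎

## 3 Causal discovery from unpaired data

### 3.1 Two problems

An experiment draws one unobserved value of $W$. Each unit in the experiment has its own independent copy of $(U,\varepsilon)$. Let $\pi$ be the distribution of $W$.

**Problem I (unpaired data).** In each experiment, $X$ is measured on three units and $Y$ on a fourth. The observed distribution is
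$$\int \Pi_w\otimes\Pi_w\otimes\Pi_w\otimes Q_w\;\pi(dw),\tag{2}$$
with $\Pi_w=P_w$.

**Problem II (one variable per unit).** Each covariate is measured on three units of its own, and $Y$ on one further unit. The observed distribution is (2), with $\Pi_w$ the product of the $d$ marginals of $P_w$.

A quantity is *identified* if it takes the same value in every model of the class considered that has the same observed distribution. We mark the objects of a competing model $\bar{\mathcal C}$ with a bar. Its graph and causal order may differ from those of $\mathcal C$.

We repeatedly use the following fact.

> **(F)** Let $h$ be continuous with polynomial growth, and let $\nu$ be a finite signed measure with finite moments of all orders. If $\int h(z+u)\,\nu(du)=0$ for all $z$, then the Fourier transform of $h$ is supported in the zero set of $\hat\nu(\xi)=\int e^{i\xi\cdot u}\nu(du)$.

Indeed, $\hat\nu\hat h=0$ as tempered distributions, and we can divide by the smooth function $\hat\nu$ where it is nonzero.

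**Example 6.** Let $d=m=1$ and $f=0$, and let $(U,\varepsilon)$ be Gaussian. Gaussian integration by parts gives
$$\operatorname{Var}Y(w)=\operatorname{Var}g(w+U)+2\operatorname{cov}(U,\varepsilon)\,Eg'(w+U)+\operatorname{Var}\varepsilon .$$
Suppose that $w$, $g$ and $\operatorname{Var}U$ are known. If $g$ is affine, all experiments reveal the same combination of $\operatorname{cov}(U,\varepsilon)$ and $\operatorname{Var}\varepsilon$. Otherwise $Eg'(w+U)$ varies with $w$, by (F), and two suitable experiments reveal both. Below we remove Gaussianity and all of this prior knowledge.

### 3.2 Removing the unknown shifts

**Proposition 7.** *If $\mathcal C$ and $\bar{\mathcal C}$ have the same observed distribution in either problem, then there is a homeomorphism $\tau:\operatorname{supp}W\to\operatorname{supp}\bar W$ with $\tau(W)\sim\bar W$ and*
$$\Pi_w=\bar\Pi_{\tau(w)},\qquad Q_w=\bar Q_{\tau(w)}\qquad\text{for all }w\in\operatorname{supp}W .$$
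*This does not use the assumption of full support.*

*Proof.* **Step 1.** We show that a finite signed measure $\mu$ with $\int\Pi_w\,\mu(dw)=0$ is zero. In Problem I, apply $\Phi$ and divide by the characteristic function of $U$.

In Problem II, the $j$th marginal has characteristic function $e^{i\xi_jw_j}\varphi_j(\xi_j;w_{<j})$, where $\varphi_j(\cdot\,;w_{<j})$ is entire and equals one at zero. We use induction on $d$ for families of this form. Let $\Psi(\xi_{>1},w)$ be the product of the factors with $j>1$. Since $\varphi_1$ has isolated zeros, continuity gives
$$\int e^{i\xi_1w_1}\Psi(\xi_{>1},w)\,\mu(dw)=0\quad\text{for all }\xi .$$
Disintegrate $\mu$ into signed measures $\mu_{w_1}$ with respect to the first marginal of $|\mu|$. For almost every $w_1$ we obtain $\int\Psi(\xi_{>1},w)\,\mu_{w_1}(dw_{>1})=0$ for all rational $\xi_{>1}$, and hence for all $\xi_{>1}$. By induction $\mu_{w_1}=0$.

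**Step 2.** For bounded continuous $a$, put $Ra(w)=\int a\,d\Pi_w$. By Step 1 these functions are dense in $L^2(\pi)$, and likewise for $\bar{\mathcal C}$. Two repetitions give $\langle Ra,Rb\rangle=\langle\bar Ra,\bar Rb\rangle$. So there is a unitary map $V:L^2(\pi)\to L^2(\bar\pi)$ with $VRa=\bar Ra$. Three repetitions give
$$\langle Ra\cdot Rb,Rc\rangle=\langle\bar Ra\cdot\bar Rb,\bar Rc\rangle .$$
By density, $V(Ra\cdot h)=\bar Ra\cdot Vh$ for all $h\in L^2(\pi)$. Since $V1=1$, it follows that
$$E\prod_{k=1}^nRa_k(W)=E\prod_{k=1}^n\bar Ra_k(\bar W)\quad\text{for all }n\text{ and all }a_1,\dots,a_n .$$
These variables are bounded, so the random measures $\Pi_W$ and $\bar\Pi_{\bar W}$ have the same distribution.

**Step 3.** The map $w\mapsto\Pi_w$ is weakly continuous, and it is injective by Step 1. It is also proper. Indeed, if the measures $\Pi_w$ are tight over a set of shifts, then $X_j(w)=f_j(X(w))+U_j+w_j$ bounds $w_1,\dots,w_d$ in turn. The map is therefore a homeomorphism onto a closed set. The distribution of $\Pi_W$ has support $\{\Pi_w:w\in\operatorname{supp}W\}$, and comparing this with the support in $\bar{\mathcal C}$ defines $\tau$. Step 2 gives $\tau(W)\sim\bar W$.

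Finally, let $b$ be bounded and continuous, and put $Qb(w)=\int b\,dQ_w$. One covariate repetition together with the response gives $\langle Ra,Qb\rangle=\langle Ra,\bar Qb\circ\tau\rangle$ for all $a$. By density and continuity, $Qb=\bar Qb\circ\tau$ on $\operatorname{supp}W$. ∎

In Problem I, the only remaining ambiguity in the covariate mechanisms is affine.

**Proposition 8.** *Suppose that $\mathcal C$ and $\bar{\mathcal C}$ have the same observed distribution in Problem I. Then $T=\bar\Phi\circ F$ is affine, say $T(z)=Az+b$. Moreover, $\tau=T$, $AU\sim\bar U$ and $\bar g=g$.*

*Proof.* The maps $T$ and $T^{-1}$ have bounded derivatives and Jacobian determinant one. By Proposition 7,
$$T(w+U)\sim\tau(w)+\bar U\quad\text{for all }w.\tag{3}$$
Taking means gives $\tau(w)=ET(w+U)$, and symmetrically $\tau^{-1}(v)=ET^{-1}(v+\bar U)$. So $\tau$ is a diffeomorphism, and $J=|\det D\tau^{-1}|$ is bounded and continuous. In terms of the densities of $U$ and $\bar U$, (3) reads
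$$p(z-w)=\bar p\big(T(z)-\tau(w)\big)\quad\text{for almost all }(z,w).\tag{4}$$

Integrate (4) over $w$ and substitute $v=\tau(w)$. This gives $1=EJ(T(z)-\bar U)$ for almost all $z$, hence for all $z$. By (F) and (A2), $J\equiv1$.

Next multiply (4) by $\tau(w)$ and integrate in the same way. We obtain $E\tau(z-U)=T(z)$, and therefore
$$T(z)=ET(z-U+\widetilde U)$$
for an independent copy $\widetilde U$ of $U$. By (F), the Fourier transform of $T$ is supported where $|Ee^{i\xi\cdot U}|=1$. Since $U$ has a density, this happens only at $\xi=0$. Thus $T$ is a polynomial, and it is affine because it is Lipschitz.

Now $\tau=T$, and (3) gives $AU\sim\bar U$. Equating the means of $Q_w$ and $\bar Q_{\tau(w)}$ gives
$$E\big[(g-\bar g)(F(w+U))\big]=0\quad\text{for all }w.$$
By (F) and (A2), $g=\bar g$. ∎

In particular, the direct causes of $Y$ are identified in every shift model.

### 3.3 Restoring the pairing

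The next proposition is the central step. It assumes neither independence nor a density for the noise.

**Proposition 9.** *Let $H:\mathbb R^r\to\mathbb R^m$ be curved and satisfy (A1). Let $(V,e)$ and $(\bar V,\bar e)$ be light-tailed vectors in $\mathbb R^r\times\mathbb R^m$. If*
$$H(w+V)+e\sim H(w+\bar V)+\bar e\quad\text{for all }w\in\mathbb R^r,$$
*then $(V,e)\sim(\bar V,\bar e)$.*

*Proof.* The case $r=0$ is trivial. It suffices to treat $m=1$. Indeed, $c\cdot H$ is curved for all $c$ in a nonempty open set. The scalar case gives $(V,c\cdot e)\sim(\bar V,c\cdot\bar e)$ for these $c$, so two entire characteristic functions agree on an open subset of $\mathbb R^{r+m}$.

Write $h=H$, and let $\sigma$ be the difference of the two distributions. Then
$$\int e^{it(h(w+v)+e)}\,\sigma(dv,de)=0\quad\text{for all }w,t.\tag{5}$$
We show that $\hat\sigma$ has so many zeros that $\sigma=0$.

**Step 1: choice of a slope.** Since $h$ is curved, some closed ball around $\nabla h(z_0)$ lies in the image of $\nabla h$ and has compact preimage. By Sard's theorem, its interior contains a regular value. For $\theta$ near this value, the equation $\nabla h(z)=\theta$ has finitely many solutions $z_1(\theta),\dots,z_J(\theta)$, with $J\ge1$. They are smooth in $\theta$ and have nonsingular Hessians.

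The functions $\theta\mapsto h(z_j(\theta))-\theta\cdot z_j(\theta)$ have the distinct gradients $-z_j(\theta)$. We can therefore fix $\theta$ so that their values are distinct. Put $\phi(z)=h(z)-\theta\cdot z$. Then $|\nabla\phi|$ is bounded away from zero outside any neighbourhood of $\{z_1,\dots,z_J\}$.

**Step 2: a test for zeros.** Fix a smooth function $\chi$ supported in the unit ball with $\int\chi=1$. Put $\psi(z)=\int\chi(\eta)e^{-i\eta\cdot z}d\eta$ and
$$I(\xi,t,\delta)=\int e^{ith(z)-i\xi\cdot z}\,\psi(\delta z)\,dz .$$
We claim that if $I(\xi,t,\delta)\ne0$, then $\hat\sigma(\eta,t)=0$ for some $\eta$ with $|\eta-\xi|\le\delta$.

If there is no such zero, then
$$k(w)=\int\delta^{-r}\chi\Big(\frac{\eta-\xi}{\delta}\Big)\frac{e^{-i\eta\cdot w}}{\hat\sigma(\eta,t)}\,d\eta$$
is a Schwartz function. It satisfies
$$\int k(z-v)e^{ite}\,\sigma(dv,de)=e^{-i\xi\cdot z}\psi(\delta z).$$
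Multiply (5) by $k(w)$, integrate over $w$, and substitute $z=w+v$. This gives $I=0$ and proves the claim.

**Step 3: stationary phase.** Fix $q>0$. Let $s\to\infty$, put $\delta=s^{-q}$, and let $(\xi,t)$ range over the cube with centre $s(\theta,1)$ and half-side $1/s$. Then
$$I=\int e^{it\phi(z)}a(z)\,dz,\qquad a(z)=e^{-i(\xi-t\theta)\cdot z}\psi(\delta z).$$
Uniformly over the cube, $a\to1$ together with all derivatives on compact sets, and $\|\partial^\alpha a\|_{L^1}\le C_\alpha\delta^{-r}$.

Split the integral with a compactly supported cutoff that equals one near $z_1,\dots,z_J$. On the outer part, all derivatives of $\nabla\phi/|\nabla\phi|^2$ are bounded, by (A1) and Step 1. Integrating by parts $M$ times bounds this part by $O(s^{qr-M})$. We take $M>qr+r/2$.

On the inner part we use the stationary phase formula (Hörmander, 1990, Theorem 7.7.5). It says that each nondegenerate critical point $z_j$ contributes $t^{-r/2}\big(c_je^{it\phi(z_j)}a(z_j)+O(1/t)\big)$, where $c_j\ne0$ depends only on the Hessian. The error is uniform for amplitudes bounded in $C^\infty$. Hence, uniformly over the cube,
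$$t^{r/2}I=\sum_{j=1}^Jc_je^{is\phi(z_j)}+o(1).$$

The values $\phi(z_j)$ are distinct, so the sum has mean square $\sum_j|c_j|^2>0$ as a function of $s$. It is therefore bounded away from zero along some sequence $s\to\infty$. By Step 2, for all large $s$ in this sequence, every point of the cube lies within $s^{-q}$ of a zero of $\hat\sigma$. Since $q$ was arbitrary, Lemma 14 in Appendix A gives $\sigma=0$. ∎

### 3.4 What unpaired data determine

**Theorem 10.** *Let $\mathcal C$ be a shift model with a reduction $(B,L)$, and let $\bar{\mathcal C}$ be any shift model. They have the same observed distribution in Problem I if and only if $\bar g=g$ and there is an invertible affine map $T(z)=Az+b$ with $\bar\Phi=T\circ\Phi$ such that $W^*=T^{-1}(\bar W)$ and $U^*=A^{-1}\bar U$ satisfy*
$$W^*\sim W,\qquad U^*\sim U,\qquad (BU^*,\,LU^*+\bar\varepsilon)\sim(BU,\,LU+\varepsilon).$$

*Proof.* Suppose that $\bar g=g$ and $\bar\Phi=T\circ\Phi$. Then $\bar{\mathcal C}$ can be written as
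$$\bar X=F(W^*+U^*),\qquad \bar Y=G_0(BW^*+BU^*)+LW^*+(LU^*+\bar\varepsilon).\tag{6}$$
The same formulas hold for $\mathcal C$ with $(W,U,\varepsilon)$. So the stated conditions are sufficient.

Conversely, Propositions 7 and 8 give all conditions but the last. They also give $Q_w=\bar Q_{T(w)}$, which by (6) says that
$$G_0(Bw+BU)+(LU+\varepsilon)\sim G_0(Bw+BU^*)+(LU^*+\bar\varepsilon)\quad\text{for all }w .$$
Since $B$ is onto, Proposition 9 gives the last condition. ∎

**Corollary 11.** *Let $\mathcal C$ have a reduction $(B,L)$, and consider Problem I.*

1. *If $G$ is curved, then the joint distribution of $(X,Y)$ is identified. So are the interventional distribution of $Y$ under $do(X:=x)$ and the counterfactual distribution of $(X,Y,g(x)+\varepsilon)$, for every $x$.*

*Suppose in addition that $(U,\varepsilon)$ has a positive continuous density.*

2. *The joint distribution of $(X,Y)$ is identified if and only if $r=d$.*
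3. *The distribution of $Y$ under $do(X:=x)$ is identified if and only if $\ker B\subseteq\ker L$.*
4. *If $\mathcal C$ is additive, then the joint distribution of $Y$ and its ancestors is identified if and only if every ancestor has a nonlinear edge into $Y$ or into another ancestor.*

*Proof.* If $r=d$, then Theorem 10 gives $(W^*,U^*,\bar\varepsilon)\sim(W,U,\varepsilon)$. This proves 1 and sufficiency in 2. If $\ker B\subseteq\ker L$, then $\varepsilon$ is a linear function of $(BU,LU+\varepsilon)$, which proves sufficiency in 3.

For 4, let $S$ be the set of ancestors. Then $G$ depends only on $z_S$, and $(X_S,Y)$ is a bijective function of $(W_S+U_S,\varepsilon)$. If the edge condition holds, Proposition 5 applied to the ancestors gives the reduction $Bz=z_S$, $L=0$. Theorem 10 then proves sufficiency. If the condition fails, Proposition 5 gives a reduction with some $v\in\ker B$ such that $v_S\neq0$.

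For necessity, take a nonzero $v\in\ker B$. Put $a_1=(v,-Lv)$ and $a_2=(0,e_1)$ in $\mathbb R^d\times\mathbb R^m$, where $e_1$ is the first unit vector. Let $\chi$ be a smooth, compactly supported probability density. For small $\eta>0$, adding $\eta\,\partial_{a_1}\partial_{a_2}\chi$ to the density of $(U,\varepsilon)$ gives another light-tailed density with mean zero.

The distribution of $U$ is unchanged, because $a_2$ lies in the kernel of $(u,e)\mapsto u$. The distribution of $(BU,LU+\varepsilon)$ is unchanged, because $a_1$ lies in the kernel of $(u,e)\mapsto(Bu,Lu+e)$. So the observed distribution is unchanged.

However, the covariance matrix of $(U,\varepsilon)$ changes by $\eta(a_1a_2^t+a_2a_1^t)$. If $Lv\ne0$, this changes $\operatorname{cov}(\varepsilon)$, which proves 3. In every case it changes $\operatorname{cov}(U,\varepsilon)$ by $\eta\,ve_1^t$. The characteristic function of $W$ is nonzero near the origin, so the distribution of $(W+U,\varepsilon)$ changes. If $v_S\ne0$, so does that of $(W_S+U_S,\varepsilon)$. This proves 2 and 4. ∎

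Linear models are thus the least informative case. There $r=0$, and unless $g$ is constant, not even the variance of $Y$ under an intervention is identified.

**Remark 12 (small shifts).** Suppose that the mechanisms of both models extend holomorphically, with bounded gradient, to a strip $|\operatorname{Im}z|<\rho$. Then Theorem 10 only requires the supports of the shifts to have nonempty interior.

To see this, note that $T$, $T^{-1}$, $G$ and $\bar G$ have such extensions to a thinner strip. Hence $ET(w+U)$, $ET^{-1}(w+\bar U)$, and the characteristic functions of $T(w+U)$, $Y(w)$ and $\bar Y(w)$ are real analytic in $w$. The first two extend $\tau$ and $\tau^{-1}$ to mutually inverse maps of $\mathbb R^d$. Equation (3) and the identity $Q_w=\bar Q_{\tau(w)}$ extend to all $w$, and the proofs continue unchanged.

### 3.5 One variable per unit

In Problem II no two covariates are ever seen together.

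**Theorem 13.** *Consider additive shift models in which $W_1,\dots,W_d$ are independent and identically distributed, with mean zero and finite variance. In Problem II, the following are identified within this class:*

- *the mechanisms $f$ and $g$, and hence the graph;*
- *the distribution of $W$;*
- *the distribution of $(BU,LU+\varepsilon)$, for any reduction $(B,L)$.*

*If every covariate has a nonlinear outgoing edge, then the entire model is identified, including the joint distribution of $(U,\varepsilon)$.*

*Proof.* **Step 1: the shifts.** Take $\tau$ from Proposition 7 and realize $\bar W$ as $\tau(W)$. Let $M_j$ be the mean of the $j$th marginal of $\Pi_W=\bar\Pi_{\bar W}$. Then
$$M_j=W_j+m_j(W)=\bar W_j+\bar m_j(\bar W)$$
for Lipschitz functions $m_j$ and $\bar m_j$. Each depends only on the coordinates that precede $j$ in the causal order of its own model. It follows that
$$\operatorname{Var}W_1=\min_j\operatorname{Var}M_j=\operatorname{Var}\bar W_1 .$$

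Suppose inductively that $W_i=\bar W_i$ almost surely for all $i<j$. Then
$$W_j=M_j-E[M_j\mid W_{<j}]=\bar W_j+\big(\bar m_j(\bar W)-E[\bar m_j(\bar W)\mid\bar W_{<j}]\big).$$
The bracket has mean zero and is independent of $\bar W_j$. Since $W_j$ and $\bar W_j$ have equal variances, the bracket vanishes. Thus $\bar W=W$ almost surely, and $\tau$ is the identity by continuity and full support.

**Step 2: the mechanisms.** For every $w$, each $X_i(w)$ now has the same distribution in both models. Fix $j$ and put $D_i=f_{ji}-\bar f_{ji}$. Comparing the two expressions for $EX_j(w)$ gives
$$\sum_iED_i(X_i(w))=0\quad\text{for all }w.\tag{7}$$

Suppose that some $D_i$ is not constant, and take the largest such $i$. Changing $w_i$ translates $X_i(w)$ and leaves the earlier covariates unchanged. Differentiating (7) in $w_i$ therefore gives
$$ED_i'(s+X_i(0))=0\quad\text{for all }s\in\mathbb R .$$
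Letting $s\to\pm\infty$ shows that $D_i'$ tends to zero at infinity.

By (F), the Fourier transform of $D_i'$ is supported in the real zero set of a nonzero entire function, which is discrete. Convolve $D_i'$ with a Schwartz function whose Fourier transform equals one near one point of this set and vanishes near the others. The result is a polynomial times a complex exponential with real frequency. It tends to zero at infinity, so it is zero. Hence $D_i'=0$, a contradiction.

All $D_i$ are thus constant, and (7) gives $f_j=\bar f_j$. The same argument, applied to the coordinates of $EY(w)$, gives $g=\bar g$.

**Step 3: the noise.** Now $G=\bar G$ and $Q_w=\bar Q_w$ for all $w$. Proposition 9 identifies the distribution of $(BU,LU+\varepsilon)$, as in Theorem 10. If every covariate has a nonlinear outgoing edge, Proposition 5 allows $B=I$ and $L=0$. ∎

The perturbations in Corollary 11 leave $f$, $g$, $\pi$, $P_w$ and $Q_w$ unchanged. So, within the class of Theorem 13, the graphical criterion of Corollary 11(4) is necessary and sufficient in Problem II as well.

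These results also give consistency as the number of experiments grows while the number of units in each stays fixed. Suppose that the true model lies in a compact metric space of models to which the last assertion of Theorem 13 applies, and that (2) depends continuously on the model. Choose a model whose distribution (2) is closest to the empirical one in the bounded Lipschitz metric. The empirical distribution converges almost surely, and a continuous injection on a compact space has a continuous inverse. So the chosen model converges almost surely to the true one.

## 4 Discussion

For curved response surfaces, unpaired shift experiments determine the distribution of paired ones. For additive models we have described exactly what is lost: the part of the noise distribution that varies along directions in which the response surface is affine.

We have not classified all smooth surfaces, and some condition at infinity is needed. Take $d=1$, $f=0$, $g=\sin$, and a positive continuous noise density. Adding a small multiple of $\partial_e^2[\chi(u,e)-\chi(u-2\pi,e)]$ to this density changes neither $P_w$ nor $Q_w$, although $g''\not\equiv0$.

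Some repetition is also needed. With one covariate measurement and one response measurement per experiment, Gaussian models with $f=0$, $g(x)=\beta x$, uncorrelated noise and
$$(\operatorname{Var}W,\operatorname{Var}U,\beta,\operatorname{Var}\varepsilon)=(2,1,1,10)\quad\text{or}\quad(1,2,2,1)$$
cannot be distinguished. We do not know whether two covariate repetitions suffice in place of three.

Our assumptions exclude hidden variables that modify causal effects, interventions on the response, and nonlinear effects of the response on the covariates. We prove no convergence rates. Proposition 9 proceeds by analytic continuation, so recovering the full noise density may require very many experiments. Example 6 suggests that low-order features, such as the strength of confounding, are much easier to estimate.

## Appendix A Zeros of Fourier transforms of light-tailed measures

We use two classical inequalities for a polynomial $p$ of degree at most $n$ with $|p|\le1$ on $[-1,1]$. Markov's inequality states that $|p'|\le n^2$ on $[-1,1]$. Chebyshev's inequality implies that $|p(x)|\le(2|x|)^n$ for real $|x|\ge1$. Both extend to complex coefficients by applying them to $\operatorname{Re}(e^{i\alpha}p)$.

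**Lemma 14.** *Let $\sigma$ be a signed measure on $\mathbb R^D$ with $\int e^{|a|^\gamma}|\sigma|(da)<\infty$ for some $\gamma>1$. Put $\kappa=1-1/\gamma$ and $q=2+4/\kappa$. Suppose that along a sequence $s\to\infty$ there are cubes $\mathcal Q_s$ with half-side $1/s$ and centre $\zeta_s=O(s)$, such that every point of $\mathcal Q_s$ lies within $s^{-q}$ of a real zero of $\hat\sigma$. Then $\sigma=0$.*

*Proof.* Let $n=\lceil s^{2/\kappa}\rceil$, and let $p$ be the Taylor polynomial of $\hat\sigma$ at $\zeta_s$ of degree $n-1$. We have $|a|^n\le(n/(\gamma e))^{n/\gamma}e^{|a|^\gamma}$ and $n!\ge(n/e)^n$. So there is a constant $C$, independent of $s$, such that for all real $\zeta$,
$$|\hat\sigma(\zeta)-p(\zeta)|\le\frac{|\zeta-\zeta_s|^n}{n!}\int|a|^n\,|\sigma|(da)\le\big(C|\zeta-\zeta_s|_\infty\,n^{-\kappa}\big)^n.\tag{8}$$

Let $\|p\|$ be the maximum of $|p|$ on $\mathcal Q_s$. By first moving inward by at most $s^{-q}$ in each coordinate, we find for every point of $\mathcal Q_s$ a zero of $\hat\sigma$ inside $\mathcal Q_s$ at sup-distance at most $2s^{-q}$. At such a zero, (8) gives $|p|\le(Cn^{-\kappa}/s)^n$. Markov's inequality in each coordinate yields
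$$\|p\|\le(Cn^{-\kappa}/s)^n+2Ds^{1-q}n^2\|p\| .$$
Since $s^{1-q}n^2=O(1/s)$, we get $\|p\|\le2(Cn^{-\kappa}/s)^n$ for large $s$.

Fix $\zeta\in\mathbb R^D$ and put $R=\max(|\zeta-\zeta_s|_\infty,1/s)=O(s)$. Chebyshev's inequality on the line through $\zeta_s$ and $\zeta$ gives $|p(\zeta)|\le(2Rs)^n\|p\|$. Together with (8), this gives
$$|\hat\sigma(\zeta)|\le3\,(2CRn^{-\kappa})^n .$$
Since $Rn^{-\kappa}=O(1/s)$, the right-hand side tends to zero. Thus $\hat\sigma\equiv0$. ∎
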